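# Perishable Inventory Systems: A Waste-Counting Policy and the Sharp Dependence of Regret on the Product Lifetime

Claude

*Autonomous unpublished manuscript*

We ask how the lifetime of a perishable product affects the cost of learning its best base-stock level, and we determine this cost up to a logarithmic additive term. Consider a first-in-first-out system with lifetime $m$, unit holding, lost-sales and outdating costs $h$, $p$ and $\theta$, and arbitrary censored demands. With $H=mh+\theta$, the $T$-period minimax regret against the best base-stock level in $[0,\bar S]$ is

$$\bar S\sqrt{\frac{pH(H+p)}{H+mp}\cdot\frac{T}{2\pi}}+O(\log T).$$

The formula also holds with uncensored demand. It is attained by a deterministic policy that needs no assumption on the frequency of stockouts. The coefficient need not be monotone in the lifetime, and we identify the lifetime that minimizes it. The main tool is a sample-path inequality that compares the waste of any policy with that of every base-stock policy by counting well-separated outdating periods. We extend the formula to non-crossing random lifetimes.

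*Key words:* inventory, perishable products, base-stock policy, censored demand, minimax regret

## 1. Introduction

Shelf lives range from a day for bread to several weeks for red blood cells. A firm that stocks such a product must learn how much to carry, and the lifetime pulls on this task in two directions. With a longer lifetime, an excess unit is thrown away less often, but an excess that has been ordered can stay on the shelf longer.

Zhang et al. (2018) gave the first nonparametric learning algorithm for this system, the cycle-update policy (CUP). Their regret bound depends on the probability of a stockout and does not contain the lifetime. The lifetime enters CUP through a subroutine that follows an infinitesimal extra unit through the age classes and counts how often it expires. This suggests a question that, to our knowledge, has not been asked. *If the firm learns from these expirations and is promised no stockouts, exactly what does a given lifetime cost it, and which lifetime is easiest to learn with?*

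### 1.1. Model, Benchmark, and Objective

We keep the dynamics and costs of Zhang et al. (2018): zero lead time, first-in-first-out (FIFO) issuing, lost sales, and linear costs. We drop their assumptions that demands are i.i.d. and that $\mu:=\mathbb P(D\ge \bar S)>0$. The benchmark is the best base-stock level in $[0,\bar S]$ in hindsight, charged for the waste that its own inventory generates. We seek the smallest regret that can be guaranteed on all demand sequences, including its leading constant.

### 1.2. Main Results and Contributions

**Structure of outdating.** Count a period if something outdates in it and none of the preceding $m-1$ periods was counted. Theorem 1 shows that the counted periods give a subgradient inequality for total outdating. The inequality holds while the order-up-to level is changing, so the system never has to empty.

**Learning algorithm and minimax regret.** Our main result, Theorem 2, is the formula in the abstract. The upper bound is attained by a *waste-counting policy* (WCP). There are three obstacles to the sharp constant.

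(a) A reduction of the target level may be infeasible for up to $m-1$ periods.

(b) Waste is observed late, and the order to which it should be attributed can depend on still later demand.

(c) In a standard gradient analysis, both effects cost order $\sqrt T$, so they cannot be treated as error terms.

We show that a two-valued correction of the target level controls both effects at the cost that the lower bound makes unavoidable.

**Extensions.** Theorem 3 gives the sharp constant for non-crossing random lifetimes, a model that Zhang et al. (2018) list for future research. Theorem 4 shows that with i.i.d. demand the coefficient of $\sqrt T$ can be bounded independently of both $\mu$ and $m$.

### 1.3. Relevant Literature

**Perishable inventory systems.** Recursions for outdated quantities are classical; see Nahmias (1975), Cooper (2001) and Bu et al. (2023). The window formula (3) below is an unrolled form of such a recursion. Convexity of outdating in the base-stock level is due to Chazan and Gal (1977) in expectation and to Zhang et al. (2018) on every sample path. Our counter is a simpler form of the latter paper's subroutine. What is new in Theorem 1 is its validity under arbitrary ordering policies.

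**Nonparametric algorithms for inventory models.** The closest result is the bound of Zhang et al. (2018) for i.i.d. demand. When CUP is tuned using $\mu$, its expected regret is at most $K_1\sqrt T$, where

$$K_1=\bar S\max(h+\theta,p)\sqrt{4-2\mu}\,/\mu .$$

Lugosi et al. (2017) study the censored newsvendor with arbitrary demand. Hihat et al. (2023), Ichikawa et al. (2026) and Pineci and Xu (2026) treat adversarial models with carryover. They obtain rates in terms of a sell-out time or a probability of positive demand, and Pineci and Xu prove the optimal dependence on that probability up to logarithms. This framework allows stock to perish, but its losses do not depend on the inventory state, so it does not cover outdating costs for $m\ge2$. Hihat and Fermanian (2024) include such costs in a gradient method for which we know of no regret guarantee. Qiao et al. (2026) bound regret against the dynamic optimum when demands are independent, periodic and observable. We know of no earlier $\sqrt T$ bound with outdating costs, $m\geq 2$ and arbitrary censored demand.

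We borrow three devices. Ordering toward a separately maintained target goes back to Huh and Rusmevichientong (2009). The Gaussian potential comes from prediction with two experts (Cover 1965, Greenstreet et al. 2022), and the case $m=1$ of Theorem 2 is essentially Cover's result. Theorem 4 uses one-sided elimination of levels, as in Han et al. (2020).

### 1.4. General Notation

We write $x^+=\max(x,0)$ and $d(I)=\sum_{t\in I}d_t$. The standard normal distribution function is $\mathcal N$. From here on, $K$ and the constants in $O(\cdot)$ are absolute, and $K$ may change from line to line.

## 2. Perishable Inventory Systems with Arbitrary Demand

Let $h,\theta\ge0$ with $h+\theta>0$, and let $p,\bar S>0$. The system starts empty. Each period $t=1,\dots,T$ proceeds as follows.

(a) With $x_t$ units on hand, the firm orders $q_t\ge0$ and at once holds $y_t=x_t+q_t$.

(b) Demand $d_t\ge0$ is served by FIFO, and the firm observes the sales $\min(d_t,y_t)$. We call $t$ a *stockout* if $d_t\ge y_t$.

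(c) Whatever remains of the order of period $t-m+1$ outdates. This quantity is $o_t$.

(d) The cost is $h(y_t-d_t)^++p(d_t-y_t)^++\theta o_t$.

Let $C_T^{\mathcal A}$ and $O_T^{\mathcal A}$ be the total cost and total outdating of a policy $\mathcal A$. Write $C_T(S)$ and $O_T(S)$ for those of the base-stock policy $y_t\equiv S$. The regret and the minimax regret are

$$\mathcal R_T^{\mathcal A}=C_T^{\mathcal A}-\min_{0\le S\le\bar S}C_T(S),\qquad V_T=\inf_{\mathcal A}\ \sup_{d_1,\dots,d_T}\mathbb E\big[\mathcal R_T^{\mathcal A}\big].$$

Policies may randomize, and they know $T$ and the model parameters. Let $V_T^{\rm full}\le V_T$ be the corresponding value when past demands are fully observed.

## 3. Counting Waste

Call period $t$ *counted* if $o_t>0$ and none of the preceding $m-1$ periods is counted. The *window* of period $s$ is $W_s=\{s,\dots,s+m-1\}$. A *packing* is a set of periods whose windows are pairwise disjoint and contained in $\{1,\dots,T\}$.

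**Theorem 1.** *Fix a policy $\mathcal A$ and a demand sequence, and let $e_1<\dots<e_n$ be the counted periods. Every packing $P$ satisfies*

$$O_T^{\mathcal A}\ge\sum_{s\in P}\big(y_s-d(W_s)\big). \tag{1}$$

*Equality holds for a packing $\{s_1,\dots,s_n\}$ with $e_k\in W_{s_k}$ and $q_{s_k}>0$ for every $k$. Consequently, for all $S\ge0$,*

$$O_T^{\mathcal A}-O_T(S)\le\sum_{k=1}^n(y_{s_k}-S), \tag{2}$$

$$O_T(S)=\max_P\sum_{s\in P}\big(S-d(W_s)\big). \tag{3}$$

When $\mathcal A$ is a base-stock policy, (2) says that $n$ is a subgradient of total outdating.

**Example 1.** Let $m=3$ and $S=4$, with demands $(1,0,0,0,0,0)$. The outdated quantities are $(0,0,3,1,0,3)$, and periods 3 and 6 are counted. The packing $\{1,4\}$ gives $3+4=7$ units of waste. Indeed $O_6(S)=2S-1$ for $S\ge1$, with slope $n=2$.

## 4. Nonparametric Algorithm: Waste-Counting Policy (WCP)

For a lifetime $\ell\ge 1$, define

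$$H_\ell=\ell h+\theta,\qquad \sigma_\ell^2=\frac{pH_\ell(H_\ell+p)}{H_\ell+\ell p}. \tag{4}$$

Thus $H=H_m$ is the cost of a unit that is held until it expires. The policy uses

$$\sigma=\sigma_m,\qquad c=\frac{\sigma^2}{p}-p,\qquad \Delta=\frac{2\theta h}{h+p}.$$

It maintains a cumulative marginal cost $G_t$ and a correction $u_t\in\{c,c+\Delta\}$.

**Algorithm 1 (WCP).**

*Initialization.* Set $G_1=0$ and $u_1=c$.

*Main Step.* In period $t$, order up to $y_t=\max(x_t,z_t)$, where

$$z_t=\bar S\,\mathcal N\!\left(-\frac{G_t+u_t/2}{\sigma\sqrt{T-t+1}}\right).$$

At the end of the period, update as follows.

- *Case 1.* If $t$ is a stockout, set $G_{t+1}=G_t-p$ and $u_{t+1}=c$.
- *Case 2.* If $t$ is counted, set $G_{t+1}=G_t+h+\theta$ and $u_{t+1}=c$.
- *Case 3.* Otherwise set $G_{t+1}=G_t+h$. Set $u_{t+1}=c+\Delta$ if $q_t>0$, and $u_{t+1}=u_t$ if $q_t=0$.

Nothing outdates in a stockout, so the cases are disjoint. Besides its total stock, the firm needs only two bits per period: whether it sold out and whether it threw anything away.

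## 5. Performance Analysis of WCP

**Theorem 2.** *For all model parameters and all $T\ge1$,*

$$\bar S\sigma_m\sqrt{\frac T{2\pi}}-r_T\ \le\ V_T^{\rm full}\ \le\ V_T\ \le\ \sup_{d_1,\dots,d_T}\mathcal R_T^{\rm WCP}\ \le\ \bar S\sigma_m\sqrt{\frac T{2\pi}}+r_T,$$

*where $r_T=K\bar S(H+p)^3\sigma_m^{-2}(1+\log T)$.*

The constant has a simple interpretation. Let demand arrive in independent rounds, each consisting of either $m$ periods without demand or one period with demand $\bar S$. An extra unit of base stock costs $H$ in the first kind of round and saves $p$ in the second. When these effects balance in expectation, $\sigma_m^2$ is their variance per period. Theorem 2 says that no pattern of partial sales and mixed inventory ages is harder, to leading order.

**Proposition 1.** *The function $m\mapsto\sigma_m^2$ is convex on $[1,\infty)$. If $h=0$, it decreases to zero. If $h>0$, it is asymptotic to $ph^2m/(h+p)$ as $m\to\infty$, and it is minimized at*

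$$m^\circ=\max\left\{1,\ \frac{p\sqrt{\theta(h+p+\theta)}-h\theta}{h(h+p)}\right\}.$$

Table 1 evaluates (4) for one of the cost settings of Zhang et al. (2018). The easiest integer lifetime is eight periods.

| $m$ | 1 | 2 | 4 | 8 | 16 | 32 | 64 |
|---|---|---|---|---|---|---|---|
| $\sigma_m^2$ | 60.0 | 44.1 | 34.9 | 32.2 | 36.0 | 48.7 | 76.9 |

**Table 1** Values of $\sigma_m^2$ for $h=1$, $\theta=5$, $p=10$.

**Remark 1.** The upper bound holds on every sample path, so it also applies to i.i.d. demand. For the costs in Table 1 and $m\le64$, its leading coefficient is below $3.5\bar S$. The uniform-demand instance of Zhang et al. (2018) has $\mu=0.05$ and $K_1\approx395\bar S$. This compares guarantees, not realized performance.

**Remark 2.** Without stockouts, CUP can have linear regret. Suppose $m\ge2$, $h>0$, and demand is a constant strictly between $S_1/2$ and CUP's initial level $S_1$. Then CUP never updates.

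### 5.1. A Linear Bridging Problem

To prove the upper bound, we replace the cost of WCP by a sum of linear terms. Call $t$ an *anchor* if $q_t>0$ or $t$ is a stockout. Since $z_t>0$, period 1 and every period following a stockout are anchors. Cutting the horizon just before each anchor produces *blocks* of two kinds. A *stockout block* is a single stockout period. A *holding block* begins with a positive order and contains no stockout and no further order.

We create *charges* $(\gamma,r)$, each consisting of an amount and an anchor:

- $(-p,r)$ for each stockout block $\{r\}$;
- $(hb,r)$ for each holding block of length $b$ with anchor $r$;
- $(\theta,s_k)$ for each counted period $e_k$, with $s_k$ from Theorem 1.

The amounts sum to $G_{T+1}$.

**Proposition 2.** *For every demand sequence and every $S\ge0$,*

$$C_T^{\rm WCP}-C_T(S)\le\sum_{(\gamma,r)}\gamma\,(z_r-S).$$

We then group the blocks into segments of at most $2m$ periods and expand a Gaussian potential over each segment. The correction $c$ makes the second-order term vanish on both kinds of round described above. The correction $\Delta$ makes it nonpositive on every other possible segment (Lemma EC.2).

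## 6. Extensions

### 6.1. Random Lifetimes

Let the order of period $s$ have an exogenous integer lifetime $m_s\in[\underline m,\overline m]$, the same for the firm and the benchmark. Assume that lifetimes do not cross, meaning that $s+m_s$ is nondecreasing. The firm knows the two bounds but need not know $m_s$ when ordering. The supremum defining $V_T$ now also runs over lifetime sequences.

Put $W_s=\{s,\dots,s+m_s-1\}$. Call $t$ counted if a unit outdates in $t$ that was ordered after the previous counted period (any unit, if there is no such period). For a fixed lifetime this is the earlier definition.

**Theorem 3.** *With these definitions, Theorem 1 remains true. Theorem 2 remains true with $\sigma_m$ replaced, in both the policy and the bounds, by $\sigma=\max(\sigma_{\underline m},\sigma_{\overline m})$, and with*

$$r_T=K\bar S\big(H_{\overline m}+p+\sigma\sqrt{\overline m}\big)^3\sigma^{-2}(1+\log T).$$

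Thus unknown and changing lifetimes cost no more, to leading order, than the worse of the two extreme lifetimes known in advance.

### 6.2. Independent Demands

The growth of $\sigma_m$ for long lifetimes disappears when demand is i.i.d.

**Theorem 4.** *For a fixed lifetime $m$, there is a policy $\mathcal A$ using only sales data such that, for i.i.d. demands with any distribution on $[0,\infty)$ and every $S\in[0,\bar S]$,*

$$\mathbb E\big[C_T^{\mathcal A}-C_T(S)\big]\le K\bar S\left[\Big(h+p+\frac\theta{\sqrt m}\Big)\sqrt T+H(1+\log T)\right].$$

The coefficient of $\sqrt T$ is at most an absolute multiple of $\mu K_1$ whenever $\mu>0$, and the bound also holds when $\mu=0$.

## 7. Concluding Remarks

Counting waste makes stockouts unnecessary for learning, and it yields the exact leading term of the minimax regret for every lifetime and cost structure. We do not know whether the remainder in Theorem 2 can be made independent of $T$. We also have not determined the sharp constants for an unknown horizon or for i.i.d. demand. Positive lead times and crossing lifetimes would require a substitute for Theorem 1.

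## References

Bu, J., X. Gong, X. Chao. 2023. Asymptotic optimality of base-stock policies for perishable inventory systems. *Management Science* **69**(2) 846–864.

Chazan, D., S. Gal. 1977. A Markovian model for a perishable product inventory. *Management Science* **23**(5) 512–521.

Cooper, W. L. 2001. Pathwise properties and performance bounds for a perishable inventory system. *Operations Research* **49**(3) 455–466.

Cover, T. M. 1965. Behavior of sequential predictors of binary sequences. *Transactions of the Fourth Prague Conference on Information Theory*, 263–272.

Greenstreet, L., N. J. A. Harvey, V. S. Portella. 2022. Efficient and optimal fixed-time regret with two experts. *International Conference on Algorithmic Learning Theory*.

Han, Y., Z. Zhou, T. Weissman. 2020. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795.

Hihat, M., A. Fermanian. 2024. Online policy selection for inventory problems. arXiv:2411.19269.

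Hihat, M., S. Gaïffas, G. Garrigos, S. Bussy. 2023. Online inventory problems: Beyond the i.i.d. setting with online convex optimization. arXiv:2307.06048.

Huh, W. T., P. Rusmevichientong. 2009. A nonparametric asymptotic analysis of inventory planning with censored demand. *Mathematics of Operations Research* **34**(1) 103–123.

Ichikawa, K., et al. 2026. Online inventory optimization in non-stationary environment. Results as described in Pineci and Xu (2026).

Lugosi, G., M. G. Markakis, G. Neu. 2017. On the hardness of inventory management with censored demand data. arXiv:1710.05739.

McDiarmid, C. 1989. On the method of bounded differences. *Surveys in Combinatorics*, 148–188.

Nahmias, S. 1975. Optimal ordering policies for perishable inventory-II. *Operations Research* **23**(4) 735–749.

Pineci, A., Y. Xu. 2026. Optimal hidden-target learning for online inventory optimization on general convex sets. arXiv:2606.14679.

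Qiao, X., Y. Lin, X. Wang, M. M. Wei, T. Yao. 2026. Decision-TabPFN: Ordering perishables under unknown demand cycles. arXiv:2612.32445.

Zhang, H., X. Chao, C. Shi. 2018. Perishable inventory systems: Convexity results for base-stock policies and learning algorithms under censored demand. *Operations Research* **66**(5) 1276–1286.

---

# Electronic Companion

We prove Theorem 1, Proposition 2 and the upper bound in the setting of §6.1. A fixed lifetime is the case $\underline m=\overline m=m$.

## Proof of Theorem 1

Since lifetimes do not cross, all $y_s$ units on hand in period $s$ are sold or outdated during $W_s$. Sales do not exceed demand, so for $W_s\subseteq\{1,\dots,T\}$,

$$\sum_{t\in W_s}o_t\ge y_s-d(W_s). \tag{EC.1}$$

Summing over a packing proves (1).

If $o_t>0$, let $s(t)$ be the latest order period of a unit that outdates in $t$. Then $q_{s(t)}>0$ and $W_{s(t)}=\{s(t),\dots,t\}$. We claim:

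**(F)** There is no stockout in $W_{s(t)}$, and no unit ordered after $s(t)$ leaves the system during $W_{s(t)}$.

Part of the order of period $s(t)$ survives the demand of period $t$. Hence there is no stockout, and FIFO sells no later unit. A later unit cannot outdate before $t$ because lifetimes do not cross, and it cannot outdate in $t$ by the choice of $s(t)$. This proves (F), and (F) gives equality in (EC.1) for $s=s(t)$.

Now take the last period $t\le T$ with $o_t>0$ and select $s(t)$. Repeat on the periods before $s(t)$ until no outdating period is left. The selected periods form a packing whose windows cover all outdating periods, so this packing gives equality in (1).

Each selected window $W_{s(t)}$ contains exactly one counted period. If none of $s(t),\dots,t-1$ is counted, then $t$ is counted by definition. If two successive counted periods $e<e'$ lay in the window, a unit ordered after $e\ge s(t)$ would outdate in $e'$, contradicting (F).

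Every counted period is covered, so we can label the selected periods $s_1,\dots,s_n$ with $e_k\in W_{s_k}$. For later use, (F) also gives

$$s(e_k)\le s_k\le e_k. \tag{EC.2}$$

Applying (1) to the base-stock policy with this packing and subtracting proves (2). Applying both (1) and its equality case to the base-stock policy proves (3). **Q.E.D.**

## Proof of Proposition 1

Put $x=(h+p)m+\theta$. Then $H+mp=x$ and $(h+p)H=hx+p\theta$, so

$$\sigma_m^2=\frac{p}{(h+p)^2}\left[h^2x+hp(h+p+2\theta)+\frac{p^2\theta(h+p+\theta)}{x}\right].$$

This is convex in $x>0$ and has the stated behavior as $m\to\infty$. For $h>0$, its derivative has the sign of $hx-p\sqrt{\theta(h+p+\theta)}$, which gives $m^\circ$. **Q.E.D.**

## Proof of Proposition 2

Consider the convex function $y\mapsto h(y-d_t)^++p(d_t-y)^+$.

In a stockout, it has subgradient $-p$ at $y_t$. Its value at $y_t$ minus its value at $S$ is therefore at most $-p(y_t-S)\le-p(z_t-S)$.

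In a holding block with anchor $r$, it has subgradient $h$ at $y_t$, and $y_t\le y_r=z_r$. The difference is therefore at most $h(z_r-S)$.

For the outdating cost, use (2) and note that $q_{s_k}>0$ implies $y_{s_k}=z_{s_k}$. **Q.E.D.**

## Proof of Theorems 2 and 3

### Step 1. Inequalities for the parameters

Let $\delta=\sigma^2+ch-h^2\overline m$.

**Lemma EC.1.** *The following hold:*

*(i) $p^2+cp=\sigma^2$.*

*(ii) $H_\ell^2-cH_\ell\le\sigma^2\ell$ for $\underline m\le\ell\le\overline m$.*

*(iii) $\delta\ge p\Delta\geq 0$.*

*Proof.* Part (i) is the definition of $c$. By Proposition 1, $\sigma_\ell\le\sigma$ for $\underline m\le\ell\le\overline m$. Hence

$$H_\ell^2-cH_\ell-\sigma^2\ell=(\sigma_\ell^2-\sigma^2)(H_\ell+\ell p)/p\le0,$$

which is (ii).

For (iii), let $\kappa(x)=x(x+p)/(x+\overline mp)$. Then $\sigma^2/p\ge\kappa(\overline mh+\theta)$ and $(h+p)\kappa(\overline mh)=h(\overline mh+p)$. Therefore

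$$\delta=(h+p)\Big(\frac{\sigma^2}p-\kappa(\overline mh)\Big)\ge(h+p)\big(\kappa(\overline mh+\theta)-\kappa(\overline mh)\big).$$

For $x\ge\overline mh$,

$$\kappa'(x)=1-\frac{\overline m(\overline m-1)p^2}{(x+\overline mp)^2}\ge1-\frac{p^2}{(h+p)^2}\ge\frac{2hp}{(h+p)^2}.$$

Thus $\delta\ge2\theta hp/(h+p)=p\Delta$. **Q.E.D.**

### Step 2. Segments

A holding block has length at most $\overline m$. Indeed, after $\overline m$ periods with no further order the shelf is empty, and WCP orders.

Call a holding block *marked* if it contains a counted period, and *plain* otherwise. The update rule shows that at an anchor $r$,

$$u_r=\begin{cases}c+\Delta&\text{if the preceding block is plain,}\\ c&\text{otherwise.}\end{cases} \tag{EC.3}$$

We group the blocks into *segments* of four types.

- **Type A.** For each counted period $e$, all blocks from the anchor $s(e)$ through the block containing $e$.
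- **Type B.** A plain block together with an immediately following stockout block.
- **Type C.** Any other stockout block, alone.
- **Type D.** Any remaining plain block, alone.

We check that this is a partition. The anchor $s(e)$ comes after the previous counted period, and hence after the block containing that period. So the type A segments are disjoint. By (F), each consists of zero or more plain blocks followed by one marked block. In particular, none of these plain blocks is immediately followed by a stockout block, so types A and B do not overlap. Every marked block belongs to a type A segment.

A type A segment contains $W_{s(e)}$ and extends fewer than $\overline m$ periods beyond it. Its length therefore lies in $[\underline m,2\overline m]$. All other segments also have length at most $2\overline m$.

By (EC.2), $s_k$ lies in the same segment as $e_k$. Hence, for a segment with first period $a$ and length $L$, the charges anchored in it sum to $g:=G_{a+L}-G_a$. Define its *excess* by

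$$\mathcal E=g^2-\sigma^2L-\sum_{(\gamma,r)}\gamma\big[2(G_r-G_a)+u_r\big], \tag{EC.4}$$

where the sum is over those charges.

**Lemma EC.2.** *Every segment has $\mathcal E\le0$.*

*Proof.* **Type C.** Here $u_a=c$ by (EC.3), so $\mathcal E=p^2-\sigma^2+pc=0$.

**Type D.** For any plain block of length $b$ and anchor $a$, we have $1\le b\le\overline m$ and $u_a\ge c$. Therefore

$$h^2b^2-\sigma^2b-hbu_a\le-b\delta\le-\delta. \tag{EC.5}$$

For a type D segment, the left side is $\mathcal E$.

**Type B.** Let the plain block have length $b$. By (EC.3), (EC.5) and Lemma EC.1,

$$\begin{aligned}\mathcal E&=(hb-p)^2-\sigma^2(b+1)-hbu_a+p(2hb+c+\Delta)\\&=(h^2b^2-\sigma^2b-hbu_a)+p\Delta\ \le\ -\delta+p\Delta\ \le\ 0.\end{aligned}$$

**Type A.** Let the block lengths be $b_1,\dots,b_j$, with sum $L$. Then $g=hL+\theta$, and $G_r-G_a=h(r-a)\ge0$ at every anchor $r$ of the segment.

The charge $(\theta,s_k)$ contributes at least $\theta c$ to the sum in (EC.4). By (EC.3), all anchors after the first have correction $c+\Delta$. So the block charges contribute at least

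$$h^2\Big(L^2-\sum_ib_i^2\Big)+chL+\Delta h(L-b_1).$$

It follows that

$$\mathcal E\le\theta^2+2\theta hL+h^2\sum_ib_i^2-\sigma^2L-c(hL+\theta)-\Delta h(L-b_1).$$

Put $\ell=\min(L,\overline m)\in[\underline m,\overline m]$ and $w=L-\ell$. Every $b_i$ is at most $\ell$. Hence $\sum_ib_i^2\le\ell L\le\ell^2+\overline mw$ and $L-b_1\ge w$. Substituting gives

$$\mathcal E\le\big(H_\ell^2-cH_\ell-\sigma^2\ell\big)+w\,(2\theta h-\delta-h\Delta).$$

The first term is nonpositive by Lemma EC.1(ii). Since $2\theta h=(h+p)\Delta$, the second equals $w(p\Delta-\delta)$, which is nonpositive by Lemma EC.1(iii). **Q.E.D.**

### Step 3. The potential

Let $Z$ be standard normal, and define

$$\Phi(G,\tau)=\bar S\,\mathbb E\big[(\sigma\sqrt\tau Z-G)^+\big],\qquad\tau_t=T-t+1.$$

With subscripts on $\Phi$ denoting partial derivatives,

$$\Phi(G,0)=\bar S(-G)^+,\qquad \Phi(0,T)=\bar S\sigma\sqrt{\frac{T}{2\pi}},\qquad z_t=-\Phi_G\Big(G_t+\frac{u_t}2,\tau_t\Big).$$

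For $\tau>0$, direct differentiation gives $\Phi_{GG}\ge0$, $\Phi_\tau=\sigma^2\Phi_{GG}/2$, and

$$|\Phi_{GGG}|\le\frac{K\bar S}{\sigma^2\tau},\qquad|\Phi_{G\tau}|\le\frac{K\bar S}\tau,\qquad|\Phi_{\tau\tau}|\le\frac{K\bar S\sigma}{\tau^{3/2}}.$$

Put $\Gamma=H_{\overline m}+p+\sigma\sqrt{\overline m}$ and $\Lambda=\bar S\Gamma^3/\sigma^2$. Then $\overline m\le\Gamma^2/\sigma^2$. For a fixed lifetime, (4) gives $\sigma^2m\le H(H+p)$, so $\Gamma\le2(H+p)$. In both theorems it therefore suffices to obtain a remainder $K\Lambda(1+\log T)$.

Let $|v|\le4\Gamma$ and $0\le\ell\le2\overline m$. If $\tau\ge4\overline m$, Taylor's theorem gives

$$\Phi(G+v,\tau-\ell)-\Phi(G,\tau)=v\Phi_G+\tfrac12(v^2-\sigma^2\ell)\Phi_{GG}+O(\Lambda/\tau), \tag{EC.6}$$

$$\Phi_G(G+v,\tau-\ell)=\Phi_G+v\Phi_{GG}+O\big(\Lambda/(\Gamma\tau)\big), \tag{EC.7}$$

where the derivatives on the right are evaluated at $(G,\tau)$. To check the errors, note that $\tau-\ell\ge\tau/2$. The two remainders are then at most

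$$\frac{K\bar S}{\tau}\Big(\frac{\Gamma^3}{\sigma^2}+\overline m\,\Gamma+\sigma\overline m^{3/2}\Big)\quad\text{and}\quad\frac{K\bar S}\tau\Big(\frac{\Gamma^2}{\sigma^2}+\overline m\Big),$$

and we use $\overline m\le\Gamma^2/\sigma^2$.

If $1\le\tau<4\overline m$, the definition of $\Phi$ gives instead

$$\big|\Phi(G+v,(\tau-\ell)^+)-\Phi(G,\tau)\big|\le\bar S(|v|+\sigma\sqrt\tau)\le6\bar S\Gamma\le24\Lambda/\tau. \tag{EC.8}$$

### Step 4. The upper bound

Consider a segment with first period $a$ and length $L$. Its charges satisfy $\sum|\gamma|\le2\Gamma$ and $|G_r-G_a|\le2\Gamma$. Also $|u_r|\le3\Gamma$, because $0<\sigma^2/p\le H_{\overline m}$ and $\Delta\le2\theta$.

Suppose $\tau_a\ge4\overline m$. Expand at $(G_a,\tau_a)$, using (EC.6) with $(v,\ell)=(g,L)$ and (EC.7) with $(v,\ell)=(G_r-G_a+u_r/2,\ r-a)$ for each charge. The first-order terms cancel because $\sum\gamma=g$. By Lemma EC.2,

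$$\sum_{(\gamma,r)}\gamma z_r+\Phi(G_{a+L},\tau_{a+L})-\Phi(G_a,\tau_a)=\tfrac12\Phi_{GG}(G_a,\tau_a)\,\mathcal E+O(\Lambda/\tau_a)\le\frac{K\Lambda}{\tau_a}.$$

If $\tau_a<4\overline m$, the same upper bound follows from (EC.8) and $\sum\gamma z_r\le2\bar S\Gamma$.

Sum over the segments. The potential telescopes, and the numbers $\tau_a$ are distinct elements of $\{1,\dots,T\}$. Since $\max_{0\le S\le\bar S}(-SG_{T+1})=\Phi(G_{T+1},0)$, Proposition 2 yields

$$\mathcal R_T^{\rm WCP}\le\sum_{\text{all }(\gamma,r)}\gamma z_r+\Phi(G_{T+1},0)\le\Phi(0,T)+K\Lambda(1+\log T).$$

### Step 5. The lower bound

Use a constant lifetime $m\in\{\underline m,\overline m\}$ with $\sigma_m=\sigma$, and put $H=H_m$. Generate demand in independent rounds. With probability $\alpha=p/(H+p)$, a round is *slow* and consists of $m$ periods with zero demand. Otherwise it is a single period with demand $\bar S$.

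It suffices to bound the expected regret of every deterministic policy that observes past demands, because a randomized policy is a mixture of these.

*Cost of the policy.* Let $\chi_s$ be the holding and outdating cost of the units ordered in period $s$, minus $p$ times the quantity of them sold, all within the horizon. Then

$$C_T^{\mathcal A}=C_T(0)+\sum_s\chi_s.$$

Fix $s\le T-m+1$ and condition on $d_1,\dots,d_{s-1}$. This determines $q_s$ and the first period $r\ge s$ in which a round starts. Any periods $s,\dots,r-1$ belong to a slow round already under way.

With conditional probability $\alpha$, the round starting at $r$ is slow. Then demand is zero throughout $W_s$, and $\chi_s=Hq_s$. Otherwise $\chi_s\ge-pq_s$. Since $\alpha H=(1-\alpha)p$, we get $\mathbb E\chi_s\ge0$.

The last $m-1$ orders together sell at most $m\bar S$ units within the horizon. Hence

$$\mathbb E\big[C_T^{\mathcal A}-C_T(0)\big]\ge-pm\bar S\ge-\Lambda. \tag{EC.9}$$

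*Cost of the benchmark.* Give a slow round the value $\xi=H$ and any other round the value $\xi=-p$. Let $Y$ be the total value of the rounds that start by period $T$.

The base-stock policy $\bar S$ begins every round empty. Over a complete round, it costs $\bar S\xi$ more than the base-stock policy $0$. Truncating a final slow round can only lower this difference. Thus

$$C_T(0)-\min_{0\le S\le\bar S}C_T(S)\ge\bar S(-Y)^+=\Phi(Y,0). \tag{EC.10}$$

The value $\xi$ and the length $\ell$ of a round satisfy

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=pH,\qquad\mathbb E\ell=\frac{H+mp}{H+p},$$

so $\mathbb E\xi^2=\sigma^2\,\mathbb E\ell$.

Evaluate $\Phi$ at the accumulated value and the remaining time after each round, truncating the latter at zero. By (EC.6) and (EC.8), a round starting in period $a\le T$ changes $\Phi$ by at least $-K\Lambda/\tau_a$ in conditional expectation. At most one round starts in each period, so

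$$\mathbb E\,\Phi(Y,0)\ge\Phi(0,T)-K\Lambda(1+\log T).$$

Adding (EC.9) to the expectation of (EC.10) proves the lower bound. **Q.E.D.**

## Proof of Theorem 4

For an interval $I$ of periods, let $C_I(S)$ and $O_I(S)$ be the cost and outdating of base-stock level $S$ on $I$, starting empty. Let $n_I(S)$ be the left derivative of $O_I$ at $S>0$.

**Lemma EC.3.** *If $I$ is split into adjacent intervals $I_1$ and $I_2$, then $|n_I-n_{I_1}-n_{I_2}|\le1$.*

*Proof.* By (3), each $O_J$ is piecewise linear with finitely many pieces. Taking limits from the left, we may assume that $O_J$ is differentiable at $S$ for every subinterval $J$ of $I$. Then $n_J$ is the size of every optimal packing of $J$. By (2), it is also the number of counted periods.

Deleting fewer than $m$ periods from the right end of $J$ therefore lowers $n_J$ by 0 or 1. Formula (3) is invariant under time reversal, so the same holds at the left end.

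Take an optimal packing of $I$. If no window crosses the split, its two parts are optimal for $I_1$ and $I_2$, and $n_I=n_{I_1}+n_{I_2}$. If a window $W$ crosses it, then $n_I=n_{I_1\setminus W}+1+n_{I_2\setminus W}$, and the claim follows from the deletion property. **Q.E.D.**

*Concentration.* By Lemma EC.3 and Fekete's lemma, the limit $\nu(S)=\lim_N\mathbb E\,n_{\{1,\dots,N\}}(S)/N$ exists and satisfies $\big|\mathbb E\,n_I(S)-|I|\nu(S)\big|\le1$. Also $0\le\nu\le1/m$. Define

$$\bar g(S)=h-(h+p)\mathbb P(D\ge S)+\theta\nu(S),\qquad f(S)=\int_0^S\bar g(s)\,ds.$$

For $0\le S\le\bar S$, integration gives

$$\big|\mathbb E[C_I(S)-C_I(0)]-|I|f(S)\big|\le\theta\bar S. \tag{EC.11}$$

Changing at most $m$ consecutive demands changes $n_I$ by at most 5. To see this, apply Lemma EC.3 at both ends of the changed stretch, whose own count is 0 or 1.

We use McDiarmid's (1989) inequality. If a function of $J$ independent arguments changes by at most $B$ when one argument changes, then it deviates from its mean by at least $x$ with probability at most $2\exp(-2x^2/(JB^2))$. For $N=|I|\ge m$, apply this to $n_I$ with $J=\lceil N/m\rceil$ and $B=5$, and to the number of stockouts with $J=N$ and $B=1$.

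Let $\hat g_I$ be the left derivative of $C_I/N$, and put $\beta=h+p+\theta/\sqrt m$. Its bias is at most $\theta/N\le\beta/\sqrt N$. Integrating the tail bounds gives

$$\mathbb E\big[(\hat g_I(S)-\bar g(S))^4\big]\le K\beta^4/N^2. \tag{EC.12}$$

*Policy.* Use consecutive epochs $I_k$ of lengths $N_k=m2^{k-1}$, truncating the last at $T$. Start with $S_1=\bar S$, and set $y_t=\max(x_t,S_k)$ during $I_k$. After a complete epoch, let $S_{k+1}$ be the smallest minimizer over $[0,S_k]$ of

$$\frac{C_{I_k}(S)-C_{I_k}(0)}{N_k}-\varepsilon_kS,\qquad\varepsilon_k=\beta T^{1/4}N_k^{-3/4}.$$

This function depends only on the quantities $\min(d_t,S_k)$, which the sales reveal.

*Quality of the levels.* Put

$$U_k=\int_0^{\bar S}(\hat g_{I_k}-\bar g-\varepsilon_k)^+,\qquad U_k'=\bar S\varepsilon_k+\int_0^{\bar S}|\hat g_{I_k}-\bar g|.$$

For $S\in[0,S_k]$, the choice of $S_{k+1}$ gives

$$f(S_{k+1})-f(S)\le\int_S^{S_{k+1}}(\bar g-\hat g_{I_k}+\varepsilon_k).$$

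The right side is at most $U_k$ if $S\ge S_{k+1}$, and at most $U_k'$ otherwise. With $f_k=\min_{[0,S_k]}f$, it follows that

$$f_{k+1}\le f_k+U_k,\qquad f(S_{k+1})\le f_{k+1}+U_k'.$$

By (EC.12) and $(x-\varepsilon)^+\le x^4/\varepsilon^3$, we have $\mathbb EU_k\le K\bar S\beta N_k^{1/4}T^{-3/4}$. Over the complete epochs, these bounds sum to at most $K\bar S\beta/\sqrt T$. Since $\beta/\sqrt T\le\beta/\sqrt{N_k}\le\varepsilon_k$, another use of (EC.12) gives

$$\mathbb Ef(S_{k+1})-f_1\le K\bar S\varepsilon_k.$$

For the first epoch, $\bar g\le H/m$ gives $m(f(S_1)-f_1)\le H\bar S$. Summing a geometric series,

$$\sum_k|I_k|\big(\mathbb Ef(S_k)-f_1\big)\le H\bar S+K\bar S\beta\sqrt T. \tag{EC.13}$$

*Actual cost.* We always have $y_t\le\bar S$. From the $m$-th period of $I_k$ onward, all inherited stock has left, so $y_t=S_k$. The holding and lost-sales cost in $I_k$ therefore exceeds that of level $S_k$ by at most $hm\bar S$.

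Take the packing that gives equality in (1), and consider its windows starting in $I_k$. At most one starts in the first $m-1$ periods, and at most one extends beyond the epoch. Each of these contributes at most $\bar S$. By (3), the others contribute at most $O_{I_k}(S_k)$ in total. Hence

$$C_T^{\mathcal A}\le\sum_k\big(C_{I_k}(S_k)+2H\bar S\big).$$

There are at most $1+\log_2T$ epochs, $S_k$ is independent of the demands in $I_k$, and $C_T(0)=\sum_kC_{I_k}(0)$. Apply (EC.11) to each epoch and to the benchmark on $\{1,\dots,T\}$. The result then follows from (EC.13) and $f(S)\ge f_1$. **Q.E.D.**
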